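# Data-Driven Min–Max MPC for Matched Superlinear Dynamics: A Safe Region of Worst-Case Optimal Order at Small Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The data-driven min–max model predictive control (MPC) of Wei et al. (2026) needs a quadratic constraint on the nonlinear dictionary. It also needs the initial state to lie in a set that is invariant for all models consistent with the offline data. We give a convex min–max scheme that keeps their closed-loop guarantees under their hypotheses, and we prove a theorem that needs neither requirement. It assumes exciting data, unconstrained inputs, an input matrix of full column rank, and a known global quadratic control Lyapunov function. The dictionary may grow polynomially, provided that one growth exponent is at least 3, or that there are at least four entries of which three have exponent at least 2. For a small disturbance bound $\varpi$ and a state constraint of radius $\varpi^{-\xi}$, the scheme is recursively feasible, satisfies the constraint, and is robustly stabilizing from a ball of radius $c\varpi^{-\chi(\xi)}$. An explicit finite recursion gives $\chi(\xi)$. For polynomial dictionaries of degree $b$ and bounded data with noise at most $\varpi/2$, robust invariance cannot exceed the exponent $1/(b-1)$, whereas $\chi(\xi)$ exceeds it whenever $\xi$ does. Conversely, for fully actuated plants and some dictionary with the same growth exponents, no deterministic causal controller enlarges our radius by more than a constant factor.

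## 1 Introduction

Noisy data determine a set of models rather than a single one. Data-driven min–max MPC treats this set as the uncertainty in the robust design of Kothare et al. (1996), and so enforces constraints without identifying the plant. Xie et al. (2024) developed this approach for linear systems, including online updates of the set. Xie et al. (2026) extended it to uncertainties satisfying integral quadratic constraints.

Wei et al. (2026) considered dynamics spanned by a known nonlinear dictionary that obeys a quadratic constraint. Their main results, Theorems 2 and 4, derive recursive feasibility, constraint satisfaction and stability from the initial feasibility of a semidefinite program (SDP). They leave more general nonlinearities and less conservative feedback laws open. Their guarantee starts from a set that is invariant for all initially consistent models. So do the regional guarantees for nonlinearity cancellation in De Persis et al. (2023). Adaptive MPC shrinks the uncertainty online (Lorenzen et al., 2019; Xie et al., 2024), but these schemes still require robust feasibility before any learning has occurred.

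Adaptive control theory studies what learning can achieve without such a requirement. Guo (1997) and Li et al. (2006) determined the growth rates for which scalar systems are globally stabilizable. Li and Guo (2010) allowed an unknown input gain. Liu (2026) gave a criterion for scalar systems with power nonlinearities, unknown gain and Gaussian noise. Ho et al. (2021) bounded the transients of set-membership controllers, and Ho (2026) found the optimal peak for a scalar linear plant. To our knowledge, these works do not determine the region from which a given state constraint can be enforced for a multivariable superlinear plant.

In this paper, we determine the worst-case size of that region, up to constant factors, as the disturbance bound tends to zero. Our contributions are the following.

- **c1)** We give a one-step min–max SDP that retains the closed-loop guarantees of Wei et al. under their hypotheses (Theorem 2).
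- **c2)** Under Assumptions 1–5 below, with small $\varpi$ and unconstrained inputs, we prove recursive feasibility, constraint satisfaction and robust stability on a ball of radius $c\varpi^{-\chi(\xi)}$ (Theorem 3). No quadratic constraint or initial robust feasibility is needed. Proposition 1 and Lemma 1 show when this exceeds the reach of robust invariance by a power of $1/\varpi$.
- **c3)** We prove that no deterministic causal controller improves this order uniformly over the same class (Theorem 4). The worst case occurs for fully actuated plants and a specially constructed dictionary.

Several ingredients are borrowed. The sample-wise multipliers come from Bisoffi et al. (2021), their online extension from Xie et al. (2024), and the free first input from Lu and Arkun (2000). Converting an information determinant into a recursion for logarithmic state sizes goes back to Guo (1997) and Li et al. (2006). The new elements are a matching recursion, which handles unequal exponents together with an unknown input matrix, and a comparison principle for it that yields both bounds.

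Section 2 states the problem, Section 3 gives the scheme, and Section 4 proves the main results. Section 5 works out an example, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_P^2=x^\top Px$. The pseudoinverse of $B$ is $B^\dagger$, and $[x;u]$ is a stacked vector.

## 2 System Representation

Consider the system
$$x_{k+1}=A_sZ(x_k)+B_su_k+d_k,\qquad k\ge0,\tag{1}$$
with measured state $x_k\in\mathbb R^{n_x}$ and input $u_k\in\mathbb R^{n_u}$, $n_u\ge1$.

**Assumption 1 (Unknown model).** The dictionary $Z:\mathbb R^{n_x}\to\mathbb R^{n_z}$ is known. The constant matrix $\Theta_s=[A_s\ B_s]$ is unknown.

Write $n=n_z+n_u$, $\phi(x,u)=[Z(x);u]$ and $\phi_k=\phi(x_k,u_k)$.

**Assumption 2 (Growth).** After reordering the entries, $|Z_i(x)|\le c_Z(1+\|x\|)^{b_i}$ with $b_1\ge\dots\ge b_{n_z}\ge1$. Either $b_1\ge3$, or $n_z\ge4$ and $b_3\ge2$.

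**Assumption 3 (Bounded disturbance).** All offline and online disturbances have norm at most a known $\varpi>0$.

**Assumption 4 (Stabilizability).** The matrix $B_s$ has full column rank. For a known $P\succ0$, normalized by $\|P\|=1$, and some $\rho\in[0,1)$,
$$\min_u\|A_sZ(x)+B_su\|_P\le\rho\|x\|_P\quad\text{for all }x.\tag{2}$$

**Remark 1.** Let $Z=[x;Q(x)]$, where $Q$ is a nonempty list of polynomials of degree at least two. Assumption 2 holds with the $b_i$ equal to the degrees, unless $Q$ consists of just one or two quadratics.

**Remark 2.** Condition (2) concerns only the true plant, and other consistent models may violate it. It holds for every $P$ if $B_s$ is invertible. It also holds for matched nonlinearities, $A_sZ(x)=A_1x+B_sA_2Q(x)$, if $P$ is a control Lyapunov matrix of the linear pair $(A_1,B_s)$.

The offline experiment provides $N$ samples $(\bar\phi_i,\bar x_{i+1})$ of (1).

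**Assumption 5 (Excitation).** $\frac1N\sum_i\bar\phi_i\bar\phi_i^\top\succeq\nu^2I$ for some $\nu>0$.

At time $k$, let $(\varphi_i,x_i^+)$ range over the offline samples and the online samples $(\phi_j,x_{j+1})$, $j<k$. The consistent models form the set
$$\mathcal S_k=\{\Theta:\|x_i^+-\Theta\varphi_i\|\le\varpi\text{ for all }i\},$$
which contains $\Theta_s$. For $\lambda\ge0$, define
$$\Pi_k(\lambda)=\sum_i\lambda_i\left(\begin{bmatrix}\varpi^2I&0\\0&0\end{bmatrix}-\begin{bmatrix}x_i^+\\-\varphi_i\end{bmatrix}\begin{bmatrix}x_i^+\\-\varphi_i\end{bmatrix}^\top\right).$$
Then $[I\ \Theta]\,\Pi_k(\lambda)\,[I\ \Theta]^\top\succeq0$ for all $\Theta\in\mathcal S_k$.

**Problem 1.** Given $S_x\succ0$, robustly stabilize (1) while keeping $\|x_k\|_{S_x}\le1$ for all $k$, from as large a ball of initial states as possible.

## 3 Data-driven Min–max MPC

### 3.1 The one-step SDP

Given design matrices $H\succeq0$ and $R\succeq0$, we solve
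$$\begin{aligned}\min_{\gamma\ge0,\ \lambda\ge0,\ u}\quad&\gamma+\|u\|_R^2\\ \text{s.t.}\quad&\begin{bmatrix}\gamma H&0\\0&0\end{bmatrix}-\Pi_k(\lambda)\succeq\begin{bmatrix}0\\\phi(x_k,u)\end{bmatrix}\begin{bmatrix}0\\\phi(x_k,u)\end{bmatrix}^\top.\end{aligned}\tag{3}$$
The vector $Z(x_k)$ is known at time $k$. Hence Schur complements turn (3) into an SDP for any dictionary.

**Theorem 1 (Bounds for the SDP).** Let Assumptions 1 and 3 hold.

i) Every feasible point of (3) satisfies $yy^\top\preceq\gamma H$ for $y=\Theta\phi(x_k,u)$ and all $\Theta\in\mathcal S_k$.

ii) Let $H=P^{-1}\succeq I$. Let $\mu\ge0$ be sample weights with $\Sigma=\sum_i\mu_i\varphi_i\varphi_i^\top\succ0$, and put $|\mu|=\sum_i\mu_i$. For every $u$, with $\phi=\phi(x_k,u)$, there is a feasible point $(\gamma,\lambda,u)$ such that
$$\sqrt\gamma=\|\Theta_s\phi\|_P+2\varpi\sqrt{|\mu|}\,\|\phi\|_{\Sigma^{-1}}.\tag{4}$$

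**Proof.** For i), multiply the constraint by $[I\ \Theta]$ and its transpose.

For ii), take $\lambda=0$ if $\phi=0$. Otherwise, call the two terms on the right of (4) $p$ and $q$, and set
$$\lambda=t\mu,\qquad t=2(p+q)\|\phi\|_{\Sigma^{-1}}^2/q.$$
We test the constraint on $[v;\Theta_s^\top v+w]$, with $v,w$ arbitrary. If $d$ is the disturbance in sample $i$, then
$$(v^\top d-w^\top\varphi_i)^2\ge\tfrac12(w^\top\varphi_i)^2-\varpi^2\|v\|^2.$$
Also, $2t|\mu|\varpi^2=q(p+q)$ and $\|v\|\le\|v\|_H$. The quadratic form on the left of the constraint is therefore at least
$$(p+q)\left(p\|v\|_H^2+\frac{\|\phi\|_{\Sigma^{-1}}^2\|w\|_\Sigma^2}{q}\right)\ge\big(p\|v\|_H+\|\phi\|_{\Sigma^{-1}}\|w\|_\Sigma\big)^2.$$
The last expression is at least $(v^\top\Theta_s\phi+w^\top\phi)^2$, which is the form on the right. ∎

**Algorithm 1: Min–max MPC with set-membership learning.**

1. Measure $x_k$. If $k\ge1$, append $(\phi_{k-1},x_k)$ to the data.
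2. Solve (3) to obtain $(\gamma_k,u_k)$.
3. Apply $u_k$, increase $k$, and return to Step 1.

If the infimum is not attained, an approximate solution suffices. For Theorem 2, it must be no worse than the explicit candidate in the proof. For Theorem 3, $\sqrt{\gamma_k}$ must be within $\varpi$ of its infimum.

### 3.2 Closed-loop guarantees

We first recover the known guarantees. Wei et al. (2026) take $Z=[x;Q(x)]$ with $Z(x)^\top\Lambda Z(x)\le0$ for a known $\Lambda$, and cost weights $E,R_0\succ0$. Put $e=\lambda_{\min}(E)$ and let $\alpha>e$.

We read their program with the relations $Y_k=\tau_kH_k$ and $\mu_k=\tau_k\gamma_k$ prescribed in their Theorem 3. After Schur complements and a congruence, its feasibility at time zero provides $P_0\succ0$, $K$, $\tau\ge0$, $\lambda^0\ge0$ and $\gamma^0>0$ such that
$$\begin{bmatrix}\operatorname{diag}(P_0^{-1}-\alpha^{-1}I,0)-\Pi_0(\lambda^0)&[0;I;K]\\ [0;I;K]^\top&\Omega\end{bmatrix}\succeq0,\qquad \|x_0\|_{P_0}^2\le\gamma^0,\qquad P_0\succeq\gamma^0S_x,\tag{5}$$
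where $\Omega=\operatorname{diag}(P_0-E,0)-K^\top R_0K+\tau\Lambda$. Their Theorem 4 also assumes $\gamma^0\ge\underline\gamma:=\alpha^2\varpi^2/e$.

**Theorem 2.** Let Assumptions 1 and 3 and the hypotheses just listed hold. Run Algorithm 1 with $H=P_0^{-1}-\alpha^{-1}I$ and $0\preceq R\preceq R_0$. Then

i) problem (3) is feasible for all $k$;

ii) $\|x_k\|_{S_x}\le1$ for all $k$;

iii) the set $\{x:\|x\|_{P_0}^2\le\underline\gamma\}$ is robustly invariant and exponentially attractive.

Without online disturbances, one may put $\alpha^{-1}=0$ in (5) and in $H$, and take $\underline\gamma=0$.

**Proof.** Multiplying the upper left block of (5) by $[I\ \Theta_s]$ and its transpose gives $H\succeq0$, that is, $P_0\preceq\alpha I$.

Let $z=Z(x_k)$ and $\gamma=z^\top\Omega z\ge0$. Multiplying the last block row and column of (5) by $z$ shows that $(\gamma,\gamma\lambda^0,Kz)$ is feasible for (3), with zero multipliers on the online samples. By the quadratic constraint, its objective is at most $\|x_k\|_{P_0}^2-\|x_k\|_E^2$.

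By Theorem 1 i),
$$\begin{bmatrix}H&\Theta_s\phi_k\\(\Theta_s\phi_k)^\top&\gamma_k\end{bmatrix}+\begin{bmatrix}\alpha^{-1}I&d_k\\d_k^\top&\alpha\|d_k\|^2\end{bmatrix}\succeq0.$$
A Schur complement now gives
$$\|x_{k+1}\|_{P_0}^2\le\|x_k\|_{P_0}^2-\|x_k\|_E^2-\|u_k\|_R^2+\alpha\|d_k\|^2.$$
Hence $\|x_{k+1}\|_{P_0}^2-\underline\gamma\le(1-e/\alpha)(\|x_k\|_{P_0}^2-\underline\gamma)$, which proves ii) and iii). Without online disturbances, the second matrix is absent and $\|x_k\|_{P_0}^2$ contracts by the factor $1-e/\|P_0\|$. ∎

## 4 Data-driven Robust Min–max MPC beyond Invariant Sets

To compare regions of operation, fix $S_0\succ0$ and $\xi>0$, and set
$$S_x=\varpi^{2\xi}S_0.$$
The constraint set then has radius of order $\varpi^{-\xi}$. Our two impossibility results concern bounded data with a noise margin: for some $\Theta_0$ and $\bar c\ge1$,
$$\|\bar\phi_i\|\le\bar c,\qquad\|\bar x_{i+1}-\Theta_0\bar\phi_i\|\le\varpi/2\quad\text{for all }i.\tag{6}$$
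In this case, $\mathcal S_0$ contains the ball of radius $\epsilon\varpi$ about $\Theta_0$, where $\epsilon=1/(2\bar c)$.

Call a set $\mathcal R$ *invariant for $\mathcal S_0$* if each $x\in\mathcal R$ has an input $u$ with $\Theta\phi(x,u)\in\mathcal R$ for all $\Theta\in\mathcal S_0$. The ellipsoid certified by (5) has this property, even if the quadratic constraint holds only on that ellipsoid.

**Proposition 1.** Let $Z$ be polynomial of degree $b\ge2$, and let (6) hold. The union of all bounded sets that are invariant for $\mathcal S_0$ contains no ball of radius greater than $C\varpi^{-1/(b-1)}$. Here $C$ depends only on $Z$ and $\bar c$.

**Proof.** The coefficients of degree $b$ of $v\mapsto Z(x+tv)$ are $t^b$ times those of $Z$. By equivalence of norms, every closed ball of radius $t$ contains a point where $\|Z\|\ge ct^b$.

Let $\mathcal R$ be bounded and invariant, and let $M=\sup_{\mathcal R}\|Z\|$. For each $x\in\mathcal R$, the possible successors fill a ball of radius at least $\epsilon\varpi\|Z(x)\|$ inside $\mathcal R$. Hence $M\ge c(\epsilon\varpi M)^b$, so $M\le C'\varpi^{-b/(b-1)}$. A ball of radius $t$ covered by such sets therefore satisfies $ct^b\le C'\varpi^{-b/(b-1)}$. ∎

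Outside this region the state can grow. However, a growing step of Algorithm 1 also yields an informative sample. The following recursion balances these two effects.

### 4.1 The exponent of the safe region

A *word* is an arrangement of $1,\dots,n_z$ and $n_u$ copies of a symbol $\star$ that starts with $1$ and lists the numbers in increasing order. For $k\ge1$, a word $\sigma$ labels the indices $k,k-1,\dots,1$ in that order, until the letters or the indices run out.

Given a real sequence $a=(a_0,a_1,\dots)$, index $j$ has weight $b_ia_{j-1}$ if its label is $i$, weight $a_j$ if its label is $\star$, and weight zero if it has no label. Let $L_{\sigma,k}(a)$ be the total weight, and define
$$\Phi_k(a)=\max_\sigma L_{\sigma,k}(a),\qquad F_k(a)=\sum_{j=1}^k(a_j+1)-\Phi_k(a).$$
Since $\Phi_k$ depends only on $a_0,\dots,a_{k-1}$, the equations
$$a_0=s,\qquad F_k(a)=0\quad(k\ge1)\tag{7}$$
determine a unique sequence. Define
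$$\chi(\xi)=\min\{s\ge0:\text{(7) gives }a_0\le\dots\le a_k\text{ and }a_k\ge\xi\text{ for some }k\ge0\}.\tag{8}$$

**Lemma 1.** Let Assumption 2 hold.

i) Let $0\le a_0\le\dots\le a_{k-1}$. Form the $k\times n$ array whose row $j$ has $b_ia_{j-1}$ in column $i\le n_z$ and $a_{\min(j,k-1)}$ in the other columns. Every sum of entries from distinct rows and distinct columns is at most $\Phi_k(a)$.

ii) The minimum in (8) exists, and only $k\le nb_1\xi$ need be checked. Put $s_*=1/(b_1-1)$. Then $\chi(\xi)=\xi$ for $\xi\le s_*$, and $s_*<\chi(\xi)\le\xi$ for $\xi>s_*$.

**Proof.** i) We change the selection without decreasing its sum. Row $k$ contributes $\beta a_{k-1}$ for some $\beta\in[0,b_1]$, where $\beta=0$ if the row is unused. If column 1 is free, give it to row $k$. If a row $j<k$ holds column 1, exchange the selections of rows $j$ and $k$. This gains at least $(b_1-\beta)(a_{k-1}-a_{j-1})\ge0$.

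The entries are nonnegative and nondecreasing down each column. We may therefore move the other selections to the last rows and add free columns until $\min(k,n)$ rows are used. Finally, by the rearrangement inequality, we may replace the dictionary columns in use by $1,2,\dots$, from the bottom upward. The resulting sum is some $L_{\sigma,k}(a)$.

ii) In (8), take the first $k$ with $a_k\ge\xi$. If $k\ge1$, then $k\le\Phi_k(a)\le nb_1\xi$. The admissible values of $s$ thus form a finite union of closed sets, and $s=\xi$ is admissible.

Since $a_1=b_1s-1$, any use of $k\ge1$ requires $s\ge s_*$. If $a_0=\dots=a_{k-1}=s_*$, then $a_k+1=\Phi_k-\Phi_{k-1}\le b_1s_*$, where $\Phi_0=0$. So $a_k\le s_*$, and a nondecreasing segment starting at $s_*$ is constant. The claims follow. ∎

**Lemma 2 (Comparison).** Let Assumption 2 hold, and let $a,a'$ be real sequences with $\eta=a_0'-a_0\ge0$. If $F_k(a')\ge F_k(a)-\eta$ for $1\le k\le\kappa$, then $a_k'-a_k$ is nondecreasing on $0\le k\le\kappa$.

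**Proof.** We first find a nondecreasing sequence $h$ with $h_0=1$ and
$$L_{\sigma,k}(h)-\sum_{j=1}^kh_j\ge1\quad\text{for all }\sigma\text{ and }k\ge1.\tag{9}$$
Write the left side as $\sum_{j=1}^kg_j$, where $g_j$ is the weight of index $j$ minus $h_j$. An index labelled $\star$ has $g_j=0$.

*Case $b_1\ge3$.* Take $h_j=2^j$. Then $g_k\ge2^{k-1}$. An index labelled by a number has $g_j\ge-2^{j-1}$, and every index has $g_j\ge-2^j$. If no index is labelled $\star$, all indices carry numbers and the sum is at least $1$. Otherwise, let $l$ be the largest index labelled $\star$. The sum is then at least
$$2^{k-1}-\sum_{j=l+1}^{k-1}2^{j-1}-\sum_{j=1}^{l-1}2^j=2.$$

*Case $n_z\ge4$, $b_3\ge2$.* Take $h_j=\max\{1,(3/2)^{j-n_u-1}\}$. An index labelled 1, 2 or 3 has $g_j\ge h_{j-1}/2$, and even $g_j\ge1$ if $j\le n_u+1$.

If no index is labelled 3, all $g_j$ are nonnegative. Some index $j\le\min(k,n_u+1)$ carries a number, so (9) holds.

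Otherwise, let index $l$ carry the label 3. The indices $j\ge l$ contribute at least $h_{k-1}/2+h_{l-1}$. Each labelled index $j<l$ has $g_j\ge h_{j-1}-h_j$. The unlabelled indices are $j\le k-n$, and each loses a further $h_{j-1}$. Telescoping gives
$$\sum_jg_j\ge1+\tfrac12h_{k-1}-\sum_{j=0}^{k-n-1}h_j.$$
This proves (9) for $k\le n$. If $r=k-n-1\ge0$, then $h_j\le\max\{1,(3/2)^{j-2}\}$ implies $\sum_{j=0}^rh_j\le\frac43(3/2)^r$. On the other hand,
$$\tfrac12h_{k-1}\ge\tfrac12(3/2)^{r+n_z-1}\ge\tfrac{27}{16}(3/2)^r.$$
So (9) holds again.

*The comparison.* Define the shifts $h_j^{(i)}=h_{j-i}$ for $j\ge i$ and $h_j^{(i)}=0$ otherwise. They form a triangular basis, so $a'-a=\sum_ic_ih^{(i)}$ with $c_0=\eta$. Suppose that $c_1,\dots,c_{k-1}\ge0$, and choose $\sigma$ attaining $\Phi_k(a)$. Then
$$-\eta\le F_k(a')-F_k(a)\le\sum_{i=0}^kc_i\Delta_i,\qquad\Delta_i=\sum_{j=1}^kh_j^{(i)}-L_{\sigma,k}(h^{(i)}).$$
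Here $\Delta_k=1$, and $\Delta_0\le-1$ by (9). For $0<i<k$, the indices above $i$ contribute at most $-1$ to $\Delta_i$, by (9) with $k-i$ in place of $k$. Index $i$ contributes at most $1$, and lower indices contribute nothing. Thus $\Delta_i\le0$.

It follows that $-\eta\le c_k-\eta$, so $c_k\ge0$. By induction, $a'-a$ is a nonnegative combination of nondecreasing sequences. ∎

### 4.2 Closed-loop guarantees

**Theorem 3 (Main result).** Let Assumptions 1–5 hold and let $S_x=\varpi^{2\xi}S_0$. There are $c,C,\varpi_0>0$ such that, whenever
$$\varpi\le\varpi_0,\qquad\|x_0\|\le c\,\varpi^{-\chi(\xi)},$$
Algorithm 1 with $H=P^{-1}$ and $R=0$ has the following properties.

i) Problem (3) is feasible for all $k$.

ii) $\|x_k\|_{S_x}\le1$ for all $k$.

iii) For all $k\ge C\log(1/\varpi)$, we have $\|x_{k+1}\|_P\le\rho\|x_k\|_P+C\varpi$. The state converges exponentially to $\{x:\|x\|_P\le C\varpi/(1-\rho)\}$, and this set is robustly invariant.

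The constants depend only on $\xi,S_0$, the dimensions, the $b_i$, $c_Z,\nu,\rho$, and upper bounds on $\|P^{-1}\|$, $\|\Theta_s\|$ and $\|B_s^\dagger\|$.

**Proof.** Theorem 1 ii) and Assumption 5 give i). Below, $C$ denotes varying constants with the stated dependence, and $\varpi$ is sufficiently small. Put
$$V_k=\|x_k\|_P,\qquad\ell=\log(1/\varpi),\qquad\bar\kappa=\lfloor nb_1\xi\rfloor+1.$$

*Step 1: a step that fails to contract is informative.* For a set $J$ of past online times with $|J|\le\bar\kappa$, let
$$\Sigma_J=I+\sum_{j\in J}\phi_j\phi_j^\top,\qquad\omega_J(\phi)=(1+\phi^\top\Sigma_J^{-1}\phi)^{1/2}.$$
The function $\omega_J$ is 1-Lipschitz, and
$$\det(\Sigma_J+\phi\phi^\top)=\omega_J(\phi)^2\det\Sigma_J.\tag{10}$$

Let $u_k^\circ$ attain the minimum in (2) at $x_k$, and let $\phi_k^\circ=\phi(x_k,u_k^\circ)$. In Theorem 1 ii), give weight $1/(\nu^2N)$ to each offline sample, weight 1 to the samples in $J$, and weight 0 to the rest. Since $V_{k+1}\le\sqrt{\gamma_k}+\varpi$, comparison with this feasible point gives
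$$V_{k+1}\le\rho V_k+C\varpi\,\omega_J(\phi_k^\circ).\tag{11}$$

Call $k$ *exceptional* if $V_{k+1}>\max\{\bar\rho V_k,1\}$, where $\bar\rho=(1+\rho)/2$. At such a time, (11) gives $V_{k+1}\le C\varpi\,\omega_J(\phi_k^\circ)$. Moreover,
$$\|\phi_k-\phi_k^\circ\|=\|B_s^\dagger(x_{k+1}-d_k-\Theta_s\phi_k^\circ)\|\le CV_{k+1}.$$
Using the Lipschitz property and absorbing the term $C\varpi V_{k+1}$, we obtain
$$V_{k+1}\le C\varpi\min\{\omega_J(\phi_k),\omega_J(\phi_k^\circ)\}\quad\text{at exceptional times}.\tag{12}$$

*Step 2: there are few exceptional times.* Choose $\theta\in(0,1]$, independent of $\varpi$, so that $\|x\|_P\le\the\varpi^{-\xi}$ implies $\|x\|_{S_x}\le1$. Take $c\le\theta$. Let $k^*$ be the first time with $V_{k^*+1}>\theta\varpi^{-\xi}$, or $k^*=\infty$ if there is none.

For $k<k^*$, Assumption 2 and $u_k=B_s^\dagger(x_{k+1}-d_k-A_sZ(x_k))$ give $\|\phi_k\|\le C\varpi^{-b_1\xi}$. Suppose that $\bar\kappa$ exceptional times precede $k^*$. Apply (12) at each of them, with $J$ the set of earlier ones. By (10),
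$$(C\varpi)^{-\bar\kappa}\le C\varpi^{-nb_1\xi},$$
which is false for small $\varpi$. Hence fewer than $\bar\kappa$ exceptional times precede $k^*$.

*Step 3: constraint satisfaction.* Suppose that $k^*<\infty$. Put $m_0=c\varpi^{-\chi(\xi)}$, which is at least $\max\{1,V_0\}$. Recursively, let $k_j$ be the first time with $V_{k_j+1}>m_{j-1}$, and put $m_j=V_{k_j+1}$. These times are exceptional, and $k^*=k_\kappa$ for some $\kappa\le\bar\kappa$. Define $\hat a_j=(\log m_j)/\ell$, a nonnegative increasing sequence.

Fix $r\le\kappa$. Apply (12) at $k_1,\dots,k_r$, with $J$ the set of earlier times in this list, and use $\phi_{k_r}^\circ$ in the last step. Then (10) yields
$$\prod_{j=1}^r\frac{m_j}{\varpi}\le C\det\Big(I+\sum_{j<r}\phi_{k_j}\phi_{k_j}^\top+\phi_{k_r}^\circ\phi_{k_r}^{\circ\top}\Big)^{1/2}.$$

Change coordinates by the invertible map $\phi\mapsto[Z;B_s^\dagger\Theta_s\phi]$. This changes the bound by at most a constant factor. Arrange the $r$ transformed vectors as rows of a matrix. In row $j$, dictionary entry $i$ has modulus at most $Cm_{j-1}^{b_i}$. The other entries have modulus at most $Cm_j$ if $j<r$. By (2), they have modulus at most $Cm_{r-1}$ if $j=r$.

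By the Cauchy–Binet formula, the transformed determinant is one plus the sum of the squares of all minors of this matrix. By Lemma 1 i), each term in each minor has modulus at most $C\varpi^{-\Phi_r(\hat a)}$. Taking logarithms gives
$$F_r(\hat a)\le C_0/\ell\qquad(1\le r\le\kappa),$$
where $C_0$ is independent of $c$. Enlarge it so that $C_0\ge\log(1/\theta)$.

Let $a$ solve (7) with $s=\hat a_0+C_0/\ell$. By Lemma 2, $a-\hat a$ is nondecreasing. Hence $a_0\le\dots\le a_\kappa$ and $a_\kappa\ge\hat a_\kappa+C_0/\ell\ge\xi$. Definition (8) then implies
$$\chi(\xi)\le s=\chi(\xi)+(\log c+C_0)/\ell.$$
This is a contradiction for $c<e^{-C_0}$. Thus $k^*=\infty$, which proves ii).

*Step 4: robust stability.* We now know that $V_k\le\varpi^{-\xi}$ for all $k$, and that fewer than $\bar\kappa$ times are exceptional. Every other step contracts $V$ by the factor $\bar\rho$ or brings it to at most 1. So $V_k\le1$ occurs within $C\ell$ steps.

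If $V_k\le1$, then $\|\phi_k^\circ\|\le C$. Inequality (11) with $J=\emptyset$ gives $V_{k+1}\le\rho V_k+C\varpi\le1$. This proves iii). ∎

**Remark 3.** The algorithm does not need to know $\xi$, $\rho$ or the $b_i$. The proof only uses online samples with $V_{k+1}>1$, so it suffices to store $O(\log(1/\varpi))$ of them.

### 4.3 Optimality among causal controllers

The next result covers all deterministic causal controllers, including those that apply large probing inputs to identify $B_s$.

**Theorem 4 (Converse).** Fix exponents as in Assumption 2, and let $n_x=n_u$. There is a smooth dictionary with these exponents and the following property.

Given $\xi,S_0,\bar c$ and $\Theta_0=[A_0\ B_0]$ with $B_0$ invertible, there are $C,\varpi_0>0$ such that, for $\varpi\le\varpi_0$ and any offline data satisfying (6), some initial state with
$$\|x_0\|\le C\varpi^{-\chi(\xi)}$$
cannot be kept safe. That is, for every deterministic causal controller, there are a plant in $\mathcal S_0$ with invertible input matrix and disturbances bounded by $\varpi$ for which $\|x_k\|_{S_x}>1$ at some time.

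**Proof.** *Step 1: a selection principle.* Given $d$ and $q$, there are a finite subset $\mathcal V_d$ of the unit ball of $\mathbb R^d$ and a number $\delta>0$ with the following property. For any $q$ affine functions $f_i$, some $v\in\mathcal V_d$ satisfies
$$|f_i(v)|\ge\delta\max_{\|v'\|\le1}|f_i(v')|\quad\text{for all }i.\tag{13}$$
Indeed, take $qd+1$ points, no $d+1$ of which lie in a hyperplane. Each nonzero $f_i$ vanishes at no more than $d$ of them, so some point avoids all zeros. Compactness of the set of normalized tuples $(f_i)$ gives $\delta$. We use $q=2^n+1$ and $d\in\{n_z,n_u\}$, with a common $\delta$.

*Step 2: the dictionary.* Let $t_0=1$ and $t_{l+1}=t_l+t_l^{-b_1}$, so that $t_l\to\infty$. Using bump functions with disjoint supports, choose a smooth curve $\zeta$ such that:

- $\zeta=0$ on $[0,1]$, and $|\zeta_i(t)|\le t^{b_i}$;
- on each interval $(t_l,t_{l+1})$, the curve passes through $(t_l^{b_i}v_i)_i$ for every $v\in\mathcal V_{n_z}$.

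Set $Z(x)=\zeta(\|x\|)$.

Let $a$ solve (7) with $s=\chi(\xi)$, and choose $\kappa$ with $a_0\le\dots\le a_\kappa$ and $a_\kappa\ge\xi$. If $\kappa=0$, take $x_0$ outside the constraint set. Otherwise, $a_0\ge1/(b_1-1)$. Put $\ell=\log(1/\varpi)$, $\varepsilon=\epsilon\varpi/\kappa$ and $m_0=C_1\varpi^{-\chi(\xi)}$, where $C_1\ge1$ is fixed below. Choose any $y_0$ of norm $m_0$. The constants $c,C,C_0$ in this proof do not depend on $C_1$ or $\varpi$.

*Step 3: the adversary.* We construct vectors $y_j$, states $x_j$ within $\varpi/2$ of $y_j$, and rows $\psi_j=[Z(x_{j-1});y_j]^\top$. Prepend fixed rows $\psi_{1-n},\dots,\psi_0$ all of whose minors are nonzero, for example those of a Cauchy matrix. For a column set $\mathcal I$, let $D_j(\mathcal I)$ be the modulus of the minor with columns $\mathcal I$ and rows $j-|\mathcal I|+1,\dots,j$. Set $D_j(\emptyset)=1$.

Stage $j=1,\dots,\kappa$ has two parts.

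(a) Let $\|y_{j-1}\|\in[t_l,t_{l+1})$. Temporarily take row $j$ to be $[(t_l^{b_i}v_i)_i;0]^\top$. The signed minors defining the $D_j(\mathcal I)$ are then linear in $v$, and we choose $v\in\mathcal V_{n_z}$ by (13). Choose $x_{j-1}$ on the ray through $y_{j-1}$, at distance at most $t_l^{-b_1}$ from it, so that $Z_i(x_{j-1})=t_l^{b_i}v_i$. The controller now selects $u_{j-1}$. Note that $x_0$ does not depend on the controller.

(b) With $\Sigma_j=I+\sum_{i<j}\phi_i\phi_i^\top$, define
$$\beta_j=\big(1+\|\phi_{j-1}\|_{\Sigma_{j-1}^{-1}}^2\big)^{1/2},\qquad r_j=\varepsilon\beta_j,\qquad\bar y_j=\Theta_{j-1}\phi_{j-1},\qquad m_j=\|\bar y_j\|+r_j.$$
For a vector $w_j\in\mathcal V_{n_u}$, set
$$y_j=\bar y_j+r_jw_j,\qquad\Theta_j=\Theta_{j-1}+\varepsilon\beta_j^{-1}w_j\phi_{j-1}^\top\Sigma_{j-1}^{-1}.$$
The signed minors are affine in $w_j$. So is the component of $y_j$ along $\bar y_j$, or along any fixed direction if $\bar y_j=0$. Choose $w_j$ by (13) for all these functions. In particular, $\|y_j\|\ge\delta m_j$. After the last stage, put $x_\kappa=y_\kappa$.

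*Step 4: consistency.* The update satisfies
$$\|\Theta_j-\Theta_{j-1}\|\le\varepsilon,\qquad y_j-\Theta_j\phi_{j-1}=\varepsilon w_j/\beta_j,\qquad\|(\Theta_j-\Theta_{j-1})\phi_i\|\le\varepsilon\quad(i<j-1).$$
The last bound follows from $\|\phi_i\|_{\Sigma_{j-1}^{-1}}\le1$. Hence, for $1\le j\le k\le\kappa$,
$$\|\Theta_k-\Theta_0\|\le\epsilon\varpi,\qquad\|y_j-\Theta_k\phi_{j-1}\|\le\varpi/2.\tag{14}$$
Thus $\Theta_\kappa\in\mathcal S_0$, and its input matrix is invertible for small $\varpi$.

Step 5 shows inductively that $m_j\ge\varpi^{-1/(b_1-1)}$. In part (a), this ensures $\|y_{j-1}\|\ge1$ and $t_l\ge\delta m_{j-1}/2$. It also gives $t_l^{-b_1}\le C\varpi^{b_1/(b_1-1)}\le\varpi/2$. The constructed states are therefore a closed-loop trajectory of $\Theta_\kappa$ with admissible disturbances.

*Step 5: growth.* For any affine function $f$,
$$\max_{\|y-\bar y_j\|\le r_j}|f(y)|=|f(\bar y_j)|+r_j\|\nabla f\|\ge\frac{r_j}{m_j}\max\{|f(0)|,\ m_j\|\nabla f\|\}.$$
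Apply this to each signed minor as a function of $y_j$, and expand along its last row. Part (a) bounds $|f(0)|$ from below, and the entries of $\nabla f$ are cofactors. For each $i\in\mathcal I$, we obtain
$$D_j(\mathcal I)\ge c\,\frac{r_j}{m_j}\,D_{j-1}(\mathcal I\setminus\{i\})\times\begin{cases}m_{j-1}^{b_i},&i\le n_z,\\m_j,&i>n_z.\end{cases}$$
Put $\hat a_j=(\log m_j)/\ell$, and iterate along a word attaining $\Phi_k(\hat a)$. Since $r_j\le m_j$,
$$D_k(\{1,\dots,n\})\ge c\,\varpi^{-\Phi_k(\hat a)}\prod_{j=1}^k\frac{r_j}{m_j}.\tag{15}$$

By (14), for $1\le j\le k$ the vector $\psi_j^\top$ is within $\varpi/2$ of $\Gamma_k\phi_{j-1}$, where $\Gamma_k\phi=[Z;\Theta_k\phi]$. The matrices $\Gamma_k$ and their inverses are uniformly bounded. Therefore
$$\sum_{j=1-n}^k\psi_j^\top\psi_j\preceq C\,\Gamma_k\Sigma_k\Gamma_k^\top,$$
and consequently
$$D_k(\{1,\dots,n\})\le C(\det\Sigma_k)^{1/2}=C\prod_{j=1}^k\frac{r_j}{\varepsilon}.\tag{16}$$
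The radii $r_j$ cancel between (15) and (16). Taking logarithms gives $F_k(\hat a)\ge-C_0/\ell$.

Choose $\log C_1\ge C_0$. Lemma 2, applied up to index $k$, yields
$$m_k\ge C_1\varpi^{-a_k}\ge\varpi^{-1/(b_1-1)}.$$
This closes the induction used in Step 4. Finally, $\|x_\kappa\|\ge\delta C_1\varpi^{-\xi}$, which violates the constraint when $C_1$ is large enough. ∎

**Remark 4.** The plants in Theorem 4 satisfy Assumption 4 with $P=I$ and $\rho=0$. Data satisfying both (6) and Assumption 5 exist, since the values of $Z$ span $\mathbb R^{n_z}$ and the invertible $B_0$ allows any state sequence. Theorems 3 and 4 thus apply to the same instances, and their radii differ by a constant factor. For other dictionaries with the same exponents, a larger region may be possible.

## 5 Illustrative Example

We evaluate the bounds analytically for the discretized Duffing oscillator
$$x_1^+=x_1+T_sx_2+d_1,\qquad x_2^+=x_2+T_s(\theta_1x_1+\theta_2x_2+\theta_3x_1^3+\theta_4u)+d_2,$$
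where $T_s>0$ and $\theta_4\ne0$. Take $Z=[x_1^3;x_1;x_2]$, and treat all entries of $\Theta_s$ as unknown. The exponents are $(3,1,1)$ and $n_u=1$. The cubic term is matched and the linear part is controllable, so a matrix $P$ as in Assumption 4 exists.

As long as the preceding terms are nondecreasing, (7) gives
$$a_1=3s-1,\qquad a_2=9s-5,\qquad a_3=\max\{21s-14,\ 25s-17\}.$$
The inequalities $a_1\ge a_0$, $a_2\ge a_1$ and $a_3\ge a_2$ require $s\ge1/2$, $s\ge2/3$ and $s\ge3/4$, respectively. Hence
$$\chi(\xi)=\begin{cases}\xi,&0<\xi\le1/2,\\(\xi+1)/3,&1/2\le\xi\le1,\\(\xi+5)/9,&1\le\xi\le7/4.\end{cases}$$

For data satisfying (6) and Assumption 5, the resulting orders of magnitude are as follows.

| Constraint radius | Upper limit for invariant sets (Proposition 1) | Guaranteed by Algorithm 1 (Theorem 3) |
|---|---|---|
| $\varpi^{-1/2}$ | $\varpi^{-1/2}$ | $\varpi^{-1/2}$ |
| $\varpi^{-1}$ | $\varpi^{-1/2}$ | $\varpi^{-2/3}$ |
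| $\varpi^{-7/4}$ | $\varpi^{-1/2}$ | $\varpi^{-3/4}$ |

In the last two rows, the ratio of the radii tends to infinity as $\varpi\to0$. No choice of local quadratic constraint or multipliers in (5) can close this gap.

## 6 Conclusions

A one-step min–max SDP with online set-membership updates retains the closed-loop guarantees of Wei et al. (2026). Under Assumptions 1–5, with small disturbances and unconstrained inputs, it also enforces the state constraint from a ball of radius $c\varpi^{-\chi(\xi)}$, without a quadratic constraint or initial robust feasibility. In the worst case over this class, no deterministic causal controller achieves a larger order. The main theorem does not cover input constraints, unmatched superlinear terms, or the low-growth exponents excluded by Assumption 2. The optimal exponent for each individual polynomial dictionary also remains open.

## References

Bisoffi, A., De Persis, C., and Tesi, P. (2021). Trade-offs in learning controllers from noisy data. *Systems & Control Letters*, 154.

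De Persis, C., Rotulo, M., and Tesi, P. (2023). Learning controllers from data via approximate nonlinearity cancellation. *IEEE Transactions on Automatic Control*, 68(10).

Guo, L. (1997). On critical stability of discrete-time adaptive nonlinear control. *IEEE Transactions on Automatic Control*, 42(11).

Ho, D. (2026). Consistent model chasing is minimax optimal: The exact value of scalar adversarial adaptive control under large parametric uncertainty. arXiv:2608.13651.

Ho, D., Le, H. M., Doyle, J. C., and Yue, Y. (2021). Online robust control of nonlinear systems with large uncertainty. *Proceedings of AISTATS*.

Kothare, M. V., Balakrishnan, V., and Morari, M. (1996). Robust constrained model predictive control using linear matrix inequalities. *Automatica*, 32(10).

Li, C., and Guo, L. (2010). A new critical theorem for adaptive nonlinear stabilization. *Automatica*, 46.

Li, C., Xie, L.-L., and Guo, L. (2006). A polynomial criterion for adaptive stabilizability of discrete-time nonlinear systems. *Communications in Information and Systems*, 6(4), 273–298.

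Liu, Z. (2026). A polynomial criterion for adaptive stabilization of discrete-time stochastic nonlinear systems with an unknown input gain. arXiv:2610.26665.

Lorenzen, M., Cannon, M., and Allgöwer, F. (2019). Robust MPC with recursive model update. *Automatica*, 103.

Lu, Y., and Arkun, Y. (2000). Quasi-min-max MPC algorithms for LPV systems. *Automatica*, 36(4).

Wei, Y., Liu, W., Xie, Y., Allgöwer, F., Sun, J., and Wang, G. (2026). Data-driven robust MPC for unknown nonlinear systems via set-membership learning. arXiv:2606.24316.

Xie, Y., Berberich, J., and Allgöwer, F. (2024). Data-driven min-max MPC for linear systems: Robustness and adaptation. arXiv:2404.19096.

Xie, Y., Berberich, J., and Allgöwer, F. (2026). Data-driven min-max MPC with integral quadratic constraints. arXiv:2606.01194.
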